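\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}{\mathbf{MC}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ld}{\ell_{\mathrm{diff}}}

\title{A Short Coverage Proof for Online Conformal Prediction\\ with Adversarial Semi-Bandit Feedback via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction quantifies uncertainty on a data stream by issuing one prediction set per round. Under semi-bandit feedback, the learner sees the label only in the rounds in which it is covered. Yang, Kim and Park (2026) introduced the algorithm \texttt{OCP-Unlock+} for this setting and bounded its miscoverage rate, with high probability, against an adaptive adversary. We give a short, self-contained proof of their theorem, for the same algorithm and parameters. Our argument follows the weight of one arm, the threshold that always covers, and needs one pointwise inequality and one exponential moment. It removes two terms from the original bound. It also recovers the regret guarantee of the algorithm and gives a miscoverage bound that contains no data-dependent offset.
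\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk} turns the scores of any model into a set of plausible labels with a prescribed coverage level. Its classical guarantee needs exchangeable data. Online conformal prediction \citep{gibbs} drops this requirement and instead controls the fraction of rounds in which the set misses the label.

In many applications a user can confirm a label only if the system has proposed it. This is \emph{semi-bandit feedback} \citep{ge}. \citet{yang} study it against an adaptive adversary. They regard each of $K$ thresholds as a bandit arm and run \texttt{OCP-Unlock+}, a variant of \texttt{EXP3.P} \citep{auer} whose gain estimator shares information between thresholds. Their main result (their Theorem~1) is a high-probability bound on the miscoverage rate. Its proof, in their Appendices B, E and G, goes through the regret against the best arm. It compares the gains of different arms by Taylor expansion, proves a concentration inequality for each arm by a case analysis, bounds the cumulant generating function of the estimator by another case analysis, and takes a union bound.

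In this paper we prove the theorem by following only the threshold $0$, which always covers. We subtract its estimated gain from that of every other arm \emph{before} taking expectations. The four cases of the estimator then reduce to a single inequality, Eq.~\eqref{eq:pointwise}. In particular, the values that the algorithm imputes after a miss disappear, because they are largest at threshold $0$. One potential then controls the weight update and the random fluctuations together, and Markov's inequality finishes the proof. No arm-wise concentration lemma, union bound or asymptotic estimate is needed.

\section{Related Work}

\subsection{Online Conformal Prediction}
\citet{gibbs} obtained long-run coverage on arbitrary sequences with a gradient-type update. \citet{ramalingam} observed that standard regret guarantees alone do not imply coverage on adversarial data. The loss studied here charges for miscoverage directly, and its relation to coverage is an exact identity (Lemma~\ref{lem:conversion}).

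\subsection{Online Conformal Prediction with Partial Feedback}
\citet{ge} treated semi-bandit feedback for i.i.d.\ data, and \citet{yang} treated the adversarial case. The latter already compare with threshold $0$ when they convert regret into coverage, a conversion inspired by \citet{lee}. \citet{gollapudi} obtain adversarial validity and stochastic efficiency from bandit feedback, and \citet{skalse} convert regret into coverage when labels come only from separate queries. These last two works analyze different algorithms. We keep the algorithm of \citet{yang}, and use the comparison with threshold $0$ throughout its analysis.

\subsection{High-Probability Bounds for Adversarial Bandits}
Our tools are known. The use of a bonus term to pay for the variance of an importance-weighted estimate is due to \citet{auer}, and the parameters below are those of \citet[Section~3.2]{bubeck}. Exponential supermartingales are standard in this area; see, e.g., \citet{neu}. Closest to our argument is the high-probability exploration-by-optimization objective of \citet{foster}. It contains the exponential moment of the difference between the estimated gains of a randomly drawn arm and of the comparator. Our contribution is to show that for \texttt{OCP-Unlock+} with comparator $0$, this difference has a simple upper bound that yields the whole theorem.

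\section{Online Conformal Prediction with Adversarial Feedback}

Fix a horizon $T$, a target level $\alpha\in(0,0.5)$ and a grid $\Pi\subset[0,1]$ of $K$ thresholds. As in \citet{yang}, $0\in\Pi$. In round $t$, an example $(x_t,y_t)$ and a scoring function $f_t$ with values in $[0,1]$ are chosen, possibly depending on all earlier rounds. The learner then draws $\pi_t$ from a distribution $p_t$ on $\Pi$ and outputs $\{y: f_t(x_t,y)\ge\pi_t\}$. Write
\[
m_t(\pi)\coloneqq\one\bigl(f_t(x_t,y_t)<\pi\bigr),\qquad
\Pi_t^*\coloneqq\{\pi\in\Pi:m_t(\pi)=0\},\qquad
\mc(T)\coloneqq\frac1T\sum_{t=1}^T m_t(\pi_t).
\]
The learner observes $m_t(\pi_t)$, and it observes $y_t$ if $m_t(\pi_t)=0$. Note that $0\in\Pi_t^*$ for all $t$.

\section{Coverage as Regret Against a Single Arm}

We recall the loss of \citet{yang} in Section~\ref{sec:loss} and relate it to coverage in Section~\ref{sec:conversion}. Section~\ref{sec:alg} gives their algorithm and the main theorem.

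\subsection{The Loss Function}\label{sec:loss}
Let $\Delta\coloneqq(1-\alpha)(1-2\alpha)$, $b\coloneqq\alpha(1-2\alpha)$ and $\lambda\coloneqq c\alpha\varepsilon$. Here $c>0$ is a trade-off parameter, and $\varepsilon>0$ is the vanishing factor that \citet{yang} write as $o(T)^{-1}$. Our bounds hold for every $\lambda>0$. Their loss is
\begin{equation}\label{eq:loss}
\ell_t(\pi)=\alpha(2-\alpha)+\Delta\, m_t(\pi)+a_t(\pi),\qquad
a_t(\pi)\coloneqq
\begin{cases}
-\lambda\bigl(1+\frac{\pi^2}{1-\alpha}\bigr)&\text{if } m_t(\pi)=0,\\[1mm]
-\frac{\lambda}{1+b\pi}&\text{if } m_t(\pi)=1.
\end{cases}
\end{equation}
It lies between $\ell_{\min}\coloneqq\alpha(2-\alpha)-\lambda-\frac{\lambda}{1-\alpha}$ and $\ell_{\max}\coloneqq\alpha(2-\alpha)+\Delta-\frac{\lambda}{1+b}$. With $\ld\coloneqq\ell_{\max}-\ell_{\min}$, the \emph{gain} and the \emph{pseudo-gain} are
\[
g_t(\pi)\coloneqq\frac{\ell_{\max}-\ell_t(\pi)}{\ld}\in[0,1],
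\qquad
v(\pi)\coloneqq\frac{\lambda}{\ld}\Bigl(\frac1{1+b\pi}-\frac1{1+b}\Bigr)\le v(0).
\]
They agree whenever $m_t(\pi)=1$.

\subsection{From Regret Against Threshold Zero to Coverage}\label{sec:conversion}
Let $N_1\coloneqq T\,\mc(T)$, $N_0\coloneqq T-N_1$ and $A(T)\coloneqq\frac1T\sum_{t}\bigl(a_t(0)-a_t(\pi_t)\bigr)$. The theorem of \citet{yang} contains an offset $C_{\mc}(T)$. Substituting the definition of their $C_{\mathrm{gap}}(T)$ into it gives
\begin{equation}\label{eq:offset}
C_{\mc}(T)=A(T)+\frac{\alpha N_1}{T}\Bigl(\frac{1-\alpha}{\alpha}-\frac{N_0}{N_1}\Bigr)
=A(T)+\frac{(1-\alpha)N_1-\alpha N_0}{T}.
\end{equation}
We use the last expression also when $N_1=0$. Define
\[
\Reg_0(T)\coloneqq\sum_{t=1}^T\bigl(\ell_t(\pi_t)-\ell_t(0)\bigr).
\]
The following is an exact form of their Lemma~1. It is proved in Appendix~\ref{app:conversion}.

\begin{lemma}\label{lem:conversion}
For every sequence of thresholds,
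\[
\mc(T)-\alpha=\tfrac1T\Reg_0(T)+C_{\mc}(T)-\Delta\,\mc(T)\le\tfrac1T\Reg_0(T)+C_{\mc}(T).
\]
\end{lemma}

\subsection{The Guarantee for \texttt{OCP-Unlock+}}\label{sec:alg}
\textbf{The algorithm.} Given $\beta,\gamma,\eta>0$, \texttt{OCP-Unlock+} draws $\pi_t$ from
\[
p_t(\pi)\coloneqq(1-\gamma)w_t(\pi)+\frac\gamma K,
\qquad
w_t(\pi)\coloneqq\frac{\exp\bigl(\eta\sum_{s<t}\tilde g_s(\pi)\bigr)}{\sum_{\pi'\in\Pi}\exp\bigl(\eta\sum_{s<t}\tilde g_s(\pi')\bigr)}.
\]
Put $q_t\coloneqq\sum_{\pi\in\Pi_t^*}p_t(\pi)$ and $F_t(\pi)\coloneqq\sum_{\pi'\le\pi}p_t(\pi')$. The gain estimator, written $\tilde g_t(\pi\mid\Pi_t(\pi_t))$ by \citet{yang}, is
\begin{equation}\label{eq:estimator}
\tilde g_t(\pi)\coloneqq
\begin{cases}
g_t(\pi)/q_t+\beta/q_t+\beta&\text{if } \pi_t\in\Pi_t^*,\ \pi\in\Pi_t^*,\\
g_t(\pi)+\beta/F_t(\pi)&\text{if } \pi_t\in\Pi_t^*,\ \pi\notin\Pi_t^*,\\
v(\pi)+\beta/p_t(\pi)+\beta&\text{if } \pi_t\notin\Pi_t^*,\ \pi<\pi_t,\\
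v(\pi)+\beta/F_t(\pi)&\text{if } \pi_t\notin\Pi_t^*,\ \pi\ge\pi_t.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,0.5)$, $T\in\mathbb N$, $K\ge5$ and $\delta\in(0,1)$. Set
\[
\beta=\sqrt{\tfrac{\ln K}{KT}},\qquad \gamma=1.05K\beta,\qquad \eta=0.95\beta,\qquad
B\coloneqq4.15\sqrt{\tfrac{K\ln K}{T}}+\sqrt{\tfrac{K}{T\ln K}}\,\ln(\delta^{-1}).
\]
Against any adaptive adversary, with probability at least $1-\delta$, \textup{\texttt{OCP-Unlock+}} satisfies
\begin{equation}\label{eq:main}
\tfrac1T\Reg_0(T)\le\ld B
\qquad\text{and}\qquad
\mc(T)-\alpha\le\ld B+C_{\mc}(T).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under the same hypotheses, Theorem~1 of \citet{yang} asserts that
\begin{equation}\label{eq:original}
\mc(T)-\alpha\le\ld\Bigl(B+\sqrt{\tfrac{C\ln K}{T}}+2\,o(T)^{-1}\Bigr)+C_{\mc}(T)
\end{equation}
with probability at least $1-\delta$, for a certain data-dependent $C\in[0,K]$. The two additional terms are nonnegative, so Theorem~\ref{thm:main} implies their theorem in full.

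\medskip\noindent
\textbf{Removing the offset.} These coverage inequalities should be read with care. By Eq.~\eqref{eq:offset}, $C_{\mc}(T)=A(T)+\mc(T)-\alpha$, so $\mc(T)-\alpha$ occurs on both sides. Moreover, $-A(T)\le\ld\,v(0)$ and $v(0)=O(\varepsilon)$. Hence, if the symbol $o(T)^{-1}$ in Eq.~\eqref{eq:original} may absorb constants depending on $c$ and $\alpha$, that inequality holds surely for every learner. Our proof does not use this shortcut, since Eq.~\eqref{eq:main} has no such term. The bound on $\Reg_0(T)$ also controls the miscoverage rate itself, together with the usual regret $\Reg(T)\coloneqq\sum_t\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_t\ell_t(\pi)$.

\begin{corollary}\label{cor}
Let $U\coloneqq\ld B+\frac{c\alpha}{1-\alpha}\,\varepsilon$. On the event of Theorem~\ref{thm:main},
\[
\mc(T)\le U/\Delta\qquad\text{and}\qquad\Reg(T)\le TU.
\]
If $U\le\Delta/3$, then also $\mc(T)-\alpha\le U$.
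\end{corollary}

See Appendix~\ref{app:cor} for the proof. For fixed $K,\alpha,c,\delta$, we have $U\to0$ as $T\to\infty$ and $\varepsilon\to0$. The first bound therefore gives long-run coverage of at least $1-\alpha$. The last bound shows that, for large $T$, the offset $C_{\mc}(T)$ can be replaced by the constant $\frac{c\alpha}{1-\alpha}\varepsilon$. The regret bound recovers Theorem~5 of \citet{yang}, with an explicit value for the constant that their Appendix~E absorbs into $o(T)^{-1}$.

\section{Conclusion}
We proved the coverage theorem for \texttt{OCP-Unlock+}, with a smaller bound, by following the weight of the threshold that always covers. The probabilistic argument uses only two properties of the loss: gains lie in $[0,1]$, and the pseudo-gain is largest at $0$. Corollary~\ref{cor} also shows that, as $T$ grows and the inefficiency term vanishes, the miscoverage rate tends to $0$ in probability for every target $\alpha$. The algorithm is thus asymptotically conservative, and tracking $\alpha$ from both sides would require a change in its design.

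\appendix

\section{Proof of Lemma~\ref{lem:conversion}}\label{app:conversion}
Since $m_t(0)=0$, Eq.~\eqref{eq:loss} gives $\frac1T\Reg_0(T)=\Delta\,\mc(T)-A(T)$. Since $N_0+N_1=T$, Eq.~\eqref{eq:offset} gives $C_{\mc}(T)=A(T)+\mc(T)-\alpha$. Add the two identities and use $\Delta\,\mc(T)\ge0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $r_t(\pi)\coloneqq g_t(0)-g_t(\pi)$, so that $\Reg_0(T)=\ld\sum_t r_t(\pi_t)$. By Lemma~\ref{lem:conversion}, it suffices to show that $\sum_t r_t(\pi_t)\le TB$ with probability at least $1-\delta$. If $K\beta\ge1/4$, this holds for any thresholds, because $r_t\le1<4.15K\beta\le B$. So assume $K\beta<1/4$. Then $\gamma<1$, $\beta<0.05$ and $p_t(\pi)\ge\gamma/K=1.05\beta$ for all $\pi$.

In Steps 1 and 2 we fix a round, condition on everything that precedes the draw of $I\coloneqq\pi_t$ (including $x_t$, $y_t$ and $f_t$), and drop the index $t$.

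\medskip\noindent
\textbf{Step 1: Comparing each arm with arm 0.}
Let $h(\pi)\coloneqq g(\pi)/q$ if $I\in\Pi^*$, and $h(\pi)\coloneqq v(0)$ otherwise. We have $g(\pi)\le g(\pi)/q$, $v(\pi)\le v(0)$ and $p(\pi)\le F(\pi)$ for all $\pi$, and $p(\pi)\le q$ for $\pi\in\Pi^*$. Also $0\in\Pi^*$, so arm $0$ falls under the first or third case of Eq.~\eqref{eq:estimator}. Hence
\[
\tilde g(\pi)\le h(\pi)+\frac{\beta}{p(\pi)}+\beta
\qquad\text{and}\qquad
\tilde g(0)\ge h(0)+\frac\beta q+\beta.
\]
Subtracting, we obtain for every $\pi\in\Pi$
\begin{equation}\label{eq:pointwise}
\tilde g(\pi)-\tilde g(0)\le-\frac{\one(I\in\Pi^*)}{q}\,r(\pi)+\frac{\beta}{p(\pi)}-\frac\beta q.
\end{equation}

\medskip\noindent
\textbf{Step 2: One exponential moment.}
Draw $J\sim w$ independently of $I\sim p$, and put
\[
Y\coloneqq r(I)-\frac{\one(I\in\Pi^*)}{q}\,r(J),\qquad X\coloneqq Y+\frac{\beta}{p(J)}.
\]
The values of $r$ lie in $[g(0)-1,\,g(0)]$, an interval of length one that contains $0$. Since $\mathbb P(I\in\Pi^*)=q$ and $p-w=\gamma(1/K-w)$,
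\[
\E X=\gamma\sum_{\pi}\Bigl(\frac1K-w(\pi)\Bigr)r(\pi)+\beta\sum_\pi\frac{w(\pi)}{p(\pi)}\le\gamma+K\beta=2.05K\beta.
\]
Here the first sum is at most $1$, being a difference of two averages of $r$. The second is at most $K$ by Jensen's inequality, since $x\mapsto x/((1-\gamma)x+\gamma/K)$ is concave on $[0,1]$ and equals $1$ at $x=1/K$.

Both $q\,r(I)$ and $r(J)$ lie in the interval above. So $|Y|\le1/q$ if $I\in\Pi^*$, and $|Y|\le1$ otherwise. As $q$ and $p(J)$ are at least $1.05\beta$, it follows that
\[
\beta X\le\frac{1+\beta}{1.05}\le1,
\qquad
\E X^2\le q\Bigl(\frac1q+1\Bigr)^2+4(1-q)\le\frac1q+6.
\]
Now use $e^x\le1+x+(e-2)x^2$ for $x\le1$, together with $e-2<1$ and $6(e-2)<5\le K$:
\begin{equation}\label{eq:moment}
\E e^{\beta X}\le1+2.05K\beta^2+\frac{\beta^2}{q}+K\beta^2\le\exp\Bigl(\frac{\beta^2}{q}+3.05K\beta^2\Bigr).
\end{equation}

\medskip\noindent
\textbf{Step 3: The potential.}
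Define
\[
M_t\coloneqq w_{t+1}(0)^{-\beta/\eta}\exp\Bigl(\beta\sum_{s\le t}r_s(\pi_s)\Bigr),\qquad\text{so that}\qquad M_0=K^{1/0.95}.
\]
The weight update gives $w_t(0)/w_{t+1}(0)=\E_J\,e^{\eta(\tilde g_t(J)-\tilde g_t(0))}$, where $\E_J$ averages over $J\sim w_t$ only. By Jensen's inequality ($\beta/\eta>1$) and Eq.~\eqref{eq:pointwise},
\[
\frac{M_t}{M_{t-1}}\le\E_J\,e^{\beta(r_t(\pi_t)+\tilde g_t(J)-\tilde g_t(0))}\le e^{-\beta^2/q_t}\,\E_J\,e^{\beta X}.
\]
By Eq.~\eqref{eq:moment}, the conditional expectation of this ratio is at most $e^{3.05K\beta^2}=K^{3.05/T}$. Iterating over $t$ and using $w_{T+1}(0)\le1$,
\[
\E\exp\Bigl(\beta\sum_{t=1}^T r_t(\pi_t)\Bigr)\le\E M_T\le K^{1/0.95+3.05}\le K^{4.15}.
\]
By Markov's inequality, with probability at least $1-\delta$ we have $\sum_t r_t(\pi_t)\le\bigl(4.15\ln K+\ln(\delta^{-1})\bigr)/\beta=TB$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
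By Eq.~\eqref{eq:loss}, $\ell_t(\pi)\ge\ell_{\min}+\Delta\,m_t(\pi)$ for every $\pi$, and $\ell_t(0)=\ell_{\min}+\frac{\lambda}{1-\alpha}$. Hence both $T\Delta\,\mc(T)$ and $\Reg(T)$ are at most
\[
\sum_{t=1}^T\bigl(\ell_t(\pi_t)-\ell_{\min}\bigr)=\Reg_0(T)+\frac{\lambda T}{1-\alpha}\le TU.
\]
If $U\le\Delta/3$, then $\mc(T)\le1/3$. Since $1-\Delta\le3\alpha$, this gives $(1-\Delta)\,\mc(T)\le\alpha$, and so $\mc(T)-\alpha\le\Delta\,\mc(T)\le U$. \qed

\end{document}
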